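\documentclass{article}
\usepackage[a4paper,margin=70pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Exact Width Exponents of Correlation Functions \\ in Wide Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dyer and Gur-Ari proposed a bound on the correlation functions of wide networks that depends only on the sizes of their clusters.
We determine how far this bound can be improved.
For tanh, sigmoid, softplus, SiLU, GELU and a broad class of other smooth activations it cannot be improved at all: it is attained for every contraction graph, at every depth, for almost all inputs.
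For ReLU networks we find the optimal exponent, which is the length of a shortest sequence of flips between perfect matchings.
It agrees with the cluster bound only on an explicit class of outerplanar graphs, it can be quadratic in the number of tensors, and it is NP-hard to compute.
\end{abstract}

\section{Introduction}

A very wide network trains like a linear model \cite{ntk}.
The corrections at finite width $n$ are built from derivatives of the network function $f$ with respect to the parameters $\theta$, with the indices summed in pairs \cite{DG,HY}.
Averages of such expressions over the initialization are called \emph{correlation functions}.
Dyer and Gur-Ari \cite{DG} conjectured a simple upper bound on their order in $n$, which we call the \emph{cluster bound}.
It is used to decide which terms to keep in a large width expansion.

Experiments show that the bound is sometimes loose. Consider
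\begin{align}
 \sum_{\mu,\nu,\lambda}\E\left[\partial_\mu f(x_1)\,\partial_\nu f(x_2)\,\partial_\lambda f(x_3)\,\partial_\mu\partial_\nu\partial_\lambda f(x_4)\right]. \label{eq:star}
\end{align}
The cluster bound is $\cO(n^{-1})$.
With Gaussian weights, the measured exponent is $-1$ for tanh and $-2$ for ReLU \cite{DG}.
Aitken and Gur-Ari \cite{AG} measured six correlation functions.
They found that non-linear analytic activations attained the bound each time, while piecewise-linear activations followed the deep linear network.
In this work we establish both patterns for arbitrary contraction graphs.

\paragraph{Our contribution.}
\begin{enumerate}
\item For smooth activations we prove a lower bound that matches the cluster bound, for every graph and every depth.
The leading coefficient is a sum of many Gaussian integrals of uncontrolled sign.
We show that if they cancel identically, and the activation has non-zero slope at the origin, then the activation must be an entire function.
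Further arguments cover erf, GELU and other entire activations.
\item For piecewise-linear activations we prove a stronger upper bound, valid for all inputs, and show that it is optimal for ReLU.
\item We characterize the graphs on which the two exponents agree, and prove that the ReLU exponent is NP-hard to compute.
Unless $\mathrm{P}=\mathrm{NP}$, no efficiently computable refinement of the cluster bound is exact for ReLU.
\end{enumerate}

\paragraph{Limitations of our approach.}
We work at Gaussian initialization, and we do not contract a tensor with itself.
The smooth lower bound holds for almost all inputs, when the input dimension is at least the number of tensors.
It does not cover every non-polynomial activation; Theorem~\ref{thm:smooth} lists the hypotheses.
The ReLU lower bound is proved at equal inputs, which suffices for optimality among bounds valid for all inputs.
Piecewise-linear networks are differentiated as in automatic differentiation, so the effect of neurons crossing a kink is not included.

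\paragraph{Related work.}
The cluster bound was proved in \cite{DG} for linear networks, for ReLU networks at equal inputs, and for smooth networks with one hidden layer.
That work also gives the Feynman rules for linear networks, from which we read off our piecewise-linear exponent.
Polynomial activations were treated in \cite{AG}.
The closest sharp result is due to Littwin, Galanti, Wolf and Yang \cite{LGWY}, who found the order of star-shaped contractions such as \eqref{eq:star} in ReLU networks.
Hanin \cite{Hanin} bounded the cumulants of the output and its input derivatives, and observed that their order is already attained with one hidden layer.
Recursions for the first correction appear in \cite{Yaida,RYH,GMG}.

Our layer-by-layer expansion follows \cite{Yaida,Hanin}, combined with the standard device of differentiating in a Gaussian covariance \cite{Price}.
The sign symmetry used for ReLU is due to Hanin and Nica \cite{HN}.
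Other flip problems for perfect matchings are studied in \cite{Bonamy,Aich}, and \cite{Aich} also reduces from Hamiltonian decomposition.

\medskip
Section~\ref{sec:main} states the results, and Section~\ref{sec:app} applies them to training.
Section~\ref{sec:smooth} contains the main argument for smooth activations.
The remaining proofs are in the Appendices.

\section{Exact correlation function asymptotics}\label{sec:main}

\subsection{Notation}

The network has $d\ge1$ hidden layers of width $n$ and input $x\in\mathbb{R}^{\Din}$. It is given by
\begin{align}
 y^1=\sigma(Ux)\,,\qquad y^{l+1}=\sigma(\bar W^l y^l)\,,\qquad f(x)=n^{-1/2}V^Ty^d\,,
\end{align}
where $\bar W^l=n^{-1/2}W^l$.
The entries of $U,W^1,\dots,W^{d-1},V$ are independent standard Gaussians.
We number these $d+1$ arrays from $0$ to $d$.
Implicit constants may depend on everything except $n$.

We call $\sigma$ \emph{smooth} if it is $C^\infty$ and each of its derivatives grows at most polynomially.
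We call it \emph{piecewise-linear} if it is continuous with finitely many affine pieces.
In that case derivatives are taken with each neuron frozen on its current piece, using a fixed choice of piece at each kink.

\begin{definition}
A \emph{contraction graph} is a multigraph $G$ without loops on $[m]=\{1,\dots,m\}$, with $m$ even and edge set $E$.
Its correlation function is
\begin{align}
 C_G(x_1,\dots,x_m)=\sum_{(\mu_e)_{e\in E}}\E\prod_{a=1}^m\Big[\Big(\prod_{e\ni a}\frac{\partial}{\partial\theta^{\mu_e}}\Big)f(x_a)\Big].
\end{align}
The components of $G$ are its \emph{clusters}.
If $n_e$ of them have even size and $n_o$ have odd size, we set
\[ s_G=n_e+\frac{n_o}{2}-\frac m2\,. \]
A partition of $[m]$ is \emph{admissible} if each block is an even cluster or the union of two odd clusters.
\end{definition}

The cluster bound is the statement $C_G=\cO(n^{s_G})$.
We will use the following observation twice.
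If every block of a partition is a union of clusters and has even size, then there are at most $n_e+n_o/2$ blocks, with equality exactly for admissible partitions.

\subsection{Smooth activations}

\begin{thm}\label{thm:smooth}
Let $\sigma$ be smooth, and assume one of the following.
\begin{enumerate}
\item[(a)] $\sigma'(0)\ne0$, and $\sigma$ is not the restriction of an entire function.
\item[(b)] $\sigma$ is erf or GELU.
\item[(c)] $\sigma=c\sigma_*$, where $\sigma_*$ is not a polynomial, $\sigma_*(0)=0\neq\sigma_*'(0)$, and $c>0$ lies outside a countable set depending only on $\sigma_*$.
\end{enumerate}
Then for every depth $d$, every contraction graph $G$ and every $\Din\ge m$,
\begin{align}
 C_G=n^{s_G}\big(c_G+\cO(n^{-1})\big)\,,
\end{align}
where $c_G\neq0$ for Lebesgue-almost all $(x_1,\dots,x_m)$.
\end{thm}

Case (a) includes tanh, sigmoid, softplus and SiLU.
Polynomials have to be excluded, because for them $C_G=0$ whenever a vertex has large enough degree.

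The idea is to move the inputs until they satisfy exactly one linear relation.
The preactivations of the first layer then have a degenerate covariance.
The non-linearity removes the degeneracy in all later layers.
As a result, exactly one of the Gaussian integrals in $c_G$ can be singular, and nothing else is available to cancel it.

\subsection{Piecewise-linear activations}

A \emph{flip} changes a perfect matching of $[m]$ by replacing two pairs $ab,cd$ with $bc,da$.
The pairs need not be edges of $G$.
The union of two perfect matchings $\pi,\pi'$ consists of even cycles, where a common pair counts as a cycle of length two.
A flip changes the number of cycles by at most one, and any cycle longer than two can be split by a flip.
The number of flips needed to pass from $\pi$ to $\pi'$ is therefore
\begin{align}
 \dist(\pi,\pi')=\frac m2-\#\{\text{cycles of }\pi\cup\pi'\}\,. \label{eq:dist}
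\end{align}

\begin{definition}
Following \cite{DG}, a \emph{Feynman diagram} of $G$ is a sequence $(\pi_0,\dots,\pi_d)$ of perfect matchings in which any pair joined by $g$ edges of $G$ occurs at least $g$ times.
Let $\phi_d(G)$ be the minimum of $\sum_{l=1}^d\dist(\pi_{l-1},\pi_l)$ over all diagrams.
The \emph{flip number} $\phi(G)$ is the least number of flips in a sequence of perfect matchings, consecutive ones differing by a flip, in which every edge of $G$ occurs.
\end{definition}

Clearly $\phi_d(G)\ge\phi(G)$.
Equality holds for $d\ge|E|$.
To see this, take an optimal flip sequence, select one matching for each edge, and list the selections in order, repeating matchings as needed.

\begin{thm}\label{thm:pl}
Let $\sigma$ be piecewise-linear.
If $G$ has no Feynman diagram at depth $d$ then $C_G=0$.
Otherwise, for all inputs,
\begin{align}
 C_G=\cO\big(n^{-\phi_d(G)}\big)\,.
\end{align}
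For linear, ReLU and leaky ReLU activations and $x_1=\dots=x_m\ne0$, the quantity $n^{\phi_d(G)}C_G$ has a positive limit.
\end{thm}

Thus $-\phi(G)$ is the best exponent that holds for ReLU networks at all depths and inputs.
To compare it with $s_G$, call a graph \emph{alternating} if its vertices can be placed at positions $1,2,3,\dots$ around a circle so that the edges are non-crossing chords, each joining an odd position to an even one.
Such a graph is bipartite and outerplanar.

\begin{thm}\label{thm:tight}
We have $-\phi(G)\le s_G$.
Equality holds if and only if there is an admissible partition in which every block induces an alternating graph.
\end{thm}

\begin{thm}\label{thm:hard}
Given $G$ and an integer $N$, it is NP-complete to decide whether $\phi(G)\le N$.
This remains true for simple, connected, bipartite $G$.
\end{thm}

\subsection{Examples}

Table~\ref{tab} lists the exponents for three families.
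The star with $m=4$ is \eqref{eq:star}, and the two exponents agree with the measured ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
Graph on $m$ vertices & smooth (Theorem~\ref{thm:smooth}) & ReLU, $d\ge|E|$\\ \hline
path or cycle & $1-m/2$ & $1-m/2$\\
star & $1-m/2$ & $2-m$\\
complete graph, $m=2^j$ & $1-m/2$ & $-m(m-2)/4$
\end{tabular}
\caption{Optimal width exponents. The ReLU entry for stars recovers the order found in \cite{LGWY}.}\label{tab}
\end{table}

Even paths and cycles are alternating.
In a star the center must change partner $m-2$ times, and one flip suffices for each change.
A flip introduces at most two edges, so every simple graph satisfies
\begin{align}
 \phi(G)\ge\tfrac12\big(|E|-m/2\big)\,. \label{eq:count}
\end{align}
The complete graph on $\mathbb{Z}_2^j$ attains this bound.
Its edges split into the $m-1$ matchings $\{\{u,u+g\}\}_u$ with $g\ne0$, and any two of these are at distance $m/4$.

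\section{Applications to training dynamics}\label{sec:app}

Gradient flow is governed by the tower of functions \cite{DG,HY}
\begin{align}
 O_1=f\,,\qquad O_s(x_1,\dots,x_s)=\nabla_\theta O_{s-1}(x_1,\dots,x_{s-1})\cdot\nabla_\theta f(x_s)\,.
\end{align}
The time derivative of $O_s$ is a combination of values of $O_{s+1}$, and the cluster bound determines where the tower is truncated.
For a discrete step with learning rate $\eta$, the term of order $\eta^{s-1}$ in the update of $f$ is built from
\[ T_s=\nabla_\theta^{s-1}f(x_1)\big[\nabla_\theta f(x_2),\dots,\nabla_\theta f(x_s)\big]. \]
None of these functions is smaller than the cluster bound predicts.

\begin{cor}
Let $\sigma$ be as in Theorem~\ref{thm:smooth}, and let $\Din>s\ge2$.
At every depth and for almost all inputs, the root mean squares of $O_s$ and $T_s$ have exact order $n^{-\lfloor(s-1)/2\rfloor}$.
\end{cor}

\begin{proof}
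Each function is a sum of contractions along trees on $[s]$.
Lemma~\ref{lem:exp} below, applied to two copies, gives the upper bound.
For the lower bound consider the mean if $s$ is even, and the correlation with $f(x_{s+1})$ if $s$ is odd.
In both cases the only admissible partition has a single block $S$.
By Lemma~\ref{lem:exp} the coefficient of $n^{-\lfloor(s-1)/2\rfloor}$ is $p(\partial_t)\kappa_S$, where $p$ is the sum of the edge monomials of the trees.
It is non-zero almost everywhere by Proposition~\ref{prop:main}.
Since $\E f^2=\cO(1)$, Cauchy--Schwarz finishes the proof.
\end{proof}

\section{Lower bounds for smooth activations}\label{sec:smooth}

\paragraph{The leading coefficient.}
Give each of the $m$ factors its own parameter vector $\theta_a$.
We take these jointly Gaussian, with $\E[\theta_a^\mu\theta_b^\nu]=t_{ab}\delta^{\mu\nu}$ and $t_{aa}=1$, and set
\[ Z_n(t)=\E\prod_a f(x_a;\theta_a)\,. \]
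Write $\langle\cdot\rangle_K$ for the average over $z\sim\mathcal{N}(0,K)$.
Price's identity \cite{Price} states that $\partial_{K_{ab}}\langle\Psi\rangle_K=\langle\partial_a\partial_b\Psi\rangle_K$ for $a\neq b$, with an extra factor $1/2$ for $a=b$.
Hence
\begin{align}
 C_G=\partial_t^GZ_n(J)\,,\qquad \partial^G_t:=\prod_{ab\in E}\frac{\partial}{\partial t_{ab}}\,, \label{eq:replica}
\end{align}
where $J$ is the all-ones matrix.

Let $\rho_{ab}=x_a\cdot x_b$, let $\circ$ be the entrywise product, and define
\begin{align}
 R(K)_{ab}=\langle\sigma(z_a)\sigma(z_b)\rangle_K\,,\qquad K^1=t\circ\rho\,,\qquad K^{l+1}=t\circ R(K^l)\,.
\end{align}
We need two elementary facts.
First, if $\Psi$ has polynomial growth then $\langle\Psi\rangle_K$ is holomorphic on the complex symmetric matrices with $\re K\succ0$.
This follows from the formula for the Gaussian density, since $\re K^{-1}\succ0$ there.
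Second, if $\sigma$ is not constant and $K\succ0$, then $R(K)\succ0$, because the functions $\sigma(z_a)$ are linearly independent.
We write $\haf B=\sum_\pi\prod_{ab\in\pi}B_{ab}$, where the sum runs over perfect matchings.

\begin{lemma}\label{lem:exp}
Let $\sigma$ be smooth and not constant.
For each set $S\subseteq[m]$ of even size there is a function $\kappa_S(t,\rho)$ of the entries indexed by $S$, analytic near $(J,\rho)$ whenever $\rho\succ0$, with the following properties.
For all inputs, $C_G=n^{s_G}(c_G+\cO(n^{-1}))$, where
\begin{align}
 c_G=\sum_{\Pi\ \mathrm{admissible}}\ \prod_{S\in\Pi}\partial_t^{G[S]}\kappa_S(J,\rho)\,. \label{eq:cG}
\end{align}
If $S=\{a,b\}$ then $\kappa_S=K^{d+1}_{ab}$. If $|S|\ge4$ then
\begin{align}
 \kappa_S=\haf(B)\,\Big\langle\prod_{a\in S}\sigma(z_a)\Big\rangle_{K^1}+A\,,\qquad
 B_{ab}=t_{ab}^d\prod_{l=2}^d\langle\sigma'(z_a)\sigma'(z_b)\rangle_{K^l}\,. \label{eq:split}
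\end{align}
Here $A$ is a polynomial in $t$ and in averages of products of $\sigma$ and its derivatives.
Each of these averages either is taken at some $K^l$ with $l\ge2$, or is taken at $K^1$ and involves a proper subset of $S$.
\end{lemma}

The proof is in Appendix~\ref{app:exp}.
The main task is to rule out cancellation in \eqref{eq:cG}.

\begin{prop}\label{prop:main}
Let $\sigma$ be as in Theorem~\ref{thm:smooth}, and let $a\neq b$ lie in $S$.
Let $p\neq0$ be a polynomial with non-negative integer coefficients, whose variables are indexed by the pairs in $S$.
Then $\partial_{\rho_{ab}}p(\partial_t)\kappa_S(J,\rho)$ does not vanish identically on $\rho\succ0$.
\end{prop}

\paragraph{Absence of cancellation.}
We use the following classical continuation theorem.

\begin{thm}[Zerner \cite{Zerner}; see {\cite[Section 9.4]{Hor}}]\label{thm:zerner}
Let $\Omega\subset\mathbb{C}^N$ be open, and given near $w\in\partial\Omega$ by $\lambda>0$, where $\lambda$ is a real $C^1$ function with $d\lambda(w)\ne0$.
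Let $P$ be a linear differential operator with coefficients holomorphic near $w$.
Suppose that its principal symbol at $w$ is non-zero on the covector $(\partial\lambda/\partial z_j(w))_j$.
If $F$ is holomorphic on $\Omega$ and $PF$ extends holomorphically to a neighborhood of $w$, then so does $F$.
\end{thm}

\begin{proof}[Proof (Proposition~\ref{prop:main}).]
Let $k=|S|$, and let $\xi$ be a standard Gaussian.
We set all diagonal entries of $\rho$ equal to some $q>0$.
The diagonal of $K^l$ is then a constant $q_l$, independent of $t$.

If $k=2$ then $K^{l+1}_{ab}=t_{ab}R_l(K^l_{ab})$, where
\[ R_l(u)=\sum_{\nu\ge0}\big(\E\,\sigma^{(\nu)}(\sqrt{q_l}\,\xi)\big)^2\,\frac{u^\nu}{\nu!}\,. \]
Since $\sigma$ is not a polynomial, infinitely many coefficients are positive.
So $R_l$ and all its derivatives are positive on $(0,q_l)$.
By the chain rule, every partial derivative of $\kappa_S$ in $(t_{ab},\rho_{ab})$ is positive at $t_{ab}=1$, $0<\rho_{ab}<q$.
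This settles $k=2$.

Now let $k\ge4$.
We treat case (a) here, and cases (b) and (c) in Appendix~\ref{app:entire}.
Suppose that the derivative in the Proposition vanishes identically.
Write $\rho=q(I+r)$, where $r$ has zero diagonal, and define
\[ F(r)=\Big\langle\prod_{i\in S}\sigma(z_i)\Big\rangle_\rho\,. \]
This function is holomorphic on the convex domain $\Omega=\{r:I+\re r\succ0\}$.
For each $\eps\in\{\pm1\}^S$ consider the boundary point
\begin{align}
 r^\eps_{ij}=-\frac{\eps_i\eps_j}{k-1}\,,\qquad I+r^\eps=\frac{k}{k-1}\Big(I-\frac{\eps\eps^T}{k}\Big).
\end{align}
The kernel of $I+r^\eps$ is spanned by $\eps$, and all its proper principal submatrices are positive definite.

\emph{Step 1: $A$ and $B$ are analytic at $(t,r)=(J,r^\eps)$.}
Averages at $K^1$ over proper subsets of $S$ are analytic there, and these include the entries of $R(K^1)$.
We claim that $R(K^1)\succ0$.
Otherwise $\sum_i\gamma_i\sigma(z_i)$ vanishes on the hyperplane $\sum_i\eps_iz_i=0$ for some $\gamma\neq0$.
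Solve for $z_i$, and differentiate once in each of two other coordinates.
This gives $\gamma_i\sigma''\equiv0$, so $\gamma_i=0$ for every $i$, a contradiction.
Hence all $K^l$ with $l\ge2$ are positive definite, and averages at these matrices are analytic too.

We also choose $q$ so that $\haf B\ne0$ at these points.
At $t=J$ and $\rho=0$, each $K^l$ is a non-negative multiple of $J$.
Every factor of $B_{ij}$ is then a centered Gaussian average of $(\sigma')^2$, which is positive because $\sigma'(0)\ne0$.
By continuity, all entries of $B$ are positive at every $r^\eps$ once $q$ is small.
Fix such a $q$.

\emph{Step 2: $F$ extends across each $r^\eps$.}
For a multi-index $\beta$ we have $\partial_t^\beta F(t\circ r)|_{t=J}=r^\beta\partial^\beta F(r)$.
By \eqref{eq:split}, our assumption is therefore a differential equation
\begin{align}
 PF=-\partial_{r_{ab}}p(\partial_t)A\big|_{t=J}\,. \label{eq:pde}
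\end{align}
By Step 1, the coefficients of $P$ and the right-hand side are holomorphic in a ball around $r^\eps$.
The equation holds at the real points of $\Omega$ in this ball, and hence at the complex ones.
If $p_{\rm top}$ is the homogeneous part of $p$ of highest degree, the principal symbol of $P$ is
\[ \haf(B)\,\zeta_{ab}\,p_{\rm top}(r\circ\zeta)\,. \]
Near $r^\eps$ the domain $\Omega$ is defined by the smallest eigenvalue of $I+\re r$.
This eigenvalue is simple, with gradient proportional to $\zeta_{ij}=\eps_i\eps_j$.
All entries of $r^\eps\circ\zeta$ equal $-1/(k-1)$.
Since $p_{\rm top}$ is homogeneous with non-negative coefficients, the symbol is non-zero.
Theorem~\ref{thm:zerner} now extends $F$ to a ball around $r^\eps$.

\emph{Step 3: $F$ is holomorphic on a large polydisc.}
Suppose that $|r_{ij}|\le1/(k-1)$ for all $i,j$. For real $u$,
\[ u^T(I+\re r)u\ \ge\ \frac1{k-1}\sum_{i<j}\big(|u_i|-|u_j|\big)^2 . \]
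The left side can vanish for $u\ne0$ only if $u$ is a multiple of a sign vector $\eps$ and $r=r^\eps$.
So this closed polydisc lies in $\Omega$, apart from the finitely many points $r^\eps$.
By Step 2 and compactness, $F$ is holomorphic and bounded on the polydisc of radius $(1+\delta)/(k-1)$ for some $\delta>0$.

\emph{Step 4: the Hermite coefficients of $\sigma$ decay exponentially.}
Let $h_\nu=q^{\nu/2}\E\,\sigma^{(\nu)}(\sqrt q\,\xi)$.
View a multi-index $H$ as a multigraph on $S$.
Price's identity gives $\partial^HF(0)=\prod_ih_{\deg_H(i)}$.
Since $k$ is even, the complete graph on $S$ splits into $k-1$ perfect matchings.
Let $H$ contain them with multiplicities $\nu_1,\dots,\nu_{k-1}$, of total $\nu$.
Then $H$ is $\nu$-regular with $\nu k/2$ edges, and Cauchy's estimate reads
\[ \Big(\frac{h_\nu^2}{\nu_1!\cdots\nu_{k-1}!}\Big)^{k/2}\le M\Big(\frac{k-1}{1+\delta}\Big)^{\nu k/2}, \]
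where $M$ bounds $|F|$.
Take the power $2/k$, and sum over the at most $(\nu+1)^{k-1}$ choices of multiplicities.
The multinomial theorem gives
\begin{align}
 \frac{h_\nu^2}{\nu!}\le M^{2/k}(\nu+1)^{k-1}(1+\delta)^{-\nu}\,. \label{eq:decay}
\end{align}

\emph{Step 5: $\sigma$ is entire.}
In Gaussian $L^2$ we have $\sigma(\sqrt q\,z)=\sum_\nu h_\nu\mathrm{He}_\nu(z)/\nu!$.
Cauchy's estimate for the generating function $e^{zu-u^2/2}$ on $|u|=\sqrt\nu$ gives
\[ |\mathrm{He}_\nu(z)|/\nu!\le(e/\nu)^{\nu/2}e^{|z|\sqrt\nu}\,. \]
By Stirling's formula, $\sqrt{\nu!}\,(e/\nu)^{\nu/2}=\cO(\nu^{1/4})$.
Together with \eqref{eq:decay}, this shows that the series converges locally uniformly on $\mathbb{C}$.
Thus $\sigma$ is entire, contrary to (a).
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:smooth}).]
Fix an admissible partition $\Pi$.
In each block formed from two odd clusters, pick one vertex $a,b$ from each cluster, and apply $\partial_{\rho_{ab}}$ to \eqref{eq:cG}.
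Every other admissible partition separates one of the chosen pairs, so its term is annihilated.
The term of $\Pi$ becomes a product of analytic functions on the connected cone $\rho\succ0$.
By Proposition~\ref{prop:main}, none of them vanishes identically.
Hence $c_G$ is a non-zero analytic function of $\rho$, and its zero set is null.
For $\Din\ge m$, almost all inputs are linearly independent, and on these the map to $\rho$ is a submersion.
The preimage of the zero set is therefore null as well.
\end{proof}

\section{Discussion}

For the standard smooth activations, the cluster sizes determine the width exponent, and the arrangement of contractions inside a cluster affects only the coefficient.
For ReLU the arrangement determines the exponent, and it can encode an NP-complete problem.

Two questions remain open.
We expect Theorem~\ref{thm:smooth} to hold for every smooth non-polynomial activation, with no exceptional values of $c$.
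We also do not know how well the flip number can be approximated in polynomial time.

\appendix

\section{The large width expansion}\label{app:exp}

Here we prove Lemma~\ref{lem:exp}.
The matrices $t$ range over a compact convex set $\mathcal{T}\subset\mathbb{R}^{\binom m2}$ with non-empty interior.
Let $Q^0=\rho$ and $Q^l_{ab}=y^l(x_a;\theta_a)\cdot y^l(x_b;\theta_b)/n$.
Given the earlier layers, $Q^l$ is the mean of $n$ independent copies of $(\sigma(z_a)\sigma(z_b))_{ab}$, with $z\sim\mathcal{N}(0,t\circ Q^{l-1})$.
Isserlis' theorem gives $Z_n=\E\haf(t\circ Q^d)$.

\paragraph{One layer.}
Call a function of $t\in\mathcal{T}$ and $K\succeq0$ \emph{tame} if all its derivatives extend continuously to the boundary and grow at most polynomially.
By Price's identity, Gaussian averages of products of $\sigma$ and its derivatives are tame.
Let $\alpha$ be a multi-index over unordered pairs $ab$, with $a=b$ allowed.
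Let $\chi_\alpha(K)$ be the joint cumulant of the variables $\sigma(z_a)\sigma(z_b)$, each repeated $\alpha_{ab}$ times.
If $\Phi$ is tame and $Q$ is the empirical mean at covariance $K$, then
\begin{align}
 \E\,\Phi(Q)\sim\Big[\exp\Big(\sum_{|\alpha|\ge2}n^{1-|\alpha|}\frac{\chi_\alpha(K)}{\alpha!}\,\partial^\alpha\Big)\Phi\Big](R(K))\,. \label{eq:layer}
\end{align}
The derivatives act on $\Phi$ only.
The meaning of \eqref{eq:layer} is that, for each $L$, keeping the powers $n^{-j}$ with $j<L$ leaves an error at most $n^{-L}$ times a polynomial in $|K|$.

To see this, expand $\Phi$ around $R(K)$ through degree $2L-1$.
The segment from $R(K)$ to $Q$ lies in the semidefinite cone, and each moment of $\sqrt n\,(Q-R(K))$ is bounded by a polynomial in $|K|$.
The Taylor remainder therefore has the stated size.
The moment--cumulant formula gives the coefficients in \eqref{eq:layer}.
A term of the exponential with at least $2L$ derivatives carries at least $L$ powers of $1/n$, so nothing of lower order is omitted.

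\paragraph{All layers.}
The coefficients in \eqref{eq:layer} are again tame, and the moments of $Q^l$ are bounded uniformly in $n$ and $t$.
Iterating from $l=d$ down to $l=1$ gives an expansion of $Z_n$ to all orders, uniformly on $\mathcal{T}$.

This expansion can be differentiated in $t$.
By Price's identity and H\"older's inequality, $\|Z_n\|_{C^{2j}(\mathcal T)}=\cO(n^{b_j})$ for some $b_j\ge0$.
The remainder $u$ at order $L$ thus has $\|u\|_{C^0}=\cO(n^{-L})$ and $\|u\|_{C^{2j}}=\cO(n^{b_j})$, with $b_j$ independent of $L$.
On a convex body the standard interpolation inequality gives $\|u\|_{C^j}^2\le \mathrm{const}\cdot\|u\|_{C^0}\|u\|_{C^{2j}}$.
Since $L$ is arbitrary, the expansion holds in $C^j$.

\paragraph{Counting powers.}
A term of the expansion is specified by a perfect matching $\pi$ from the hafnian, together with a multiset of multi-indices $\alpha$ for each layer.
It carries $n^{-j}$, where $j=\sum(|\alpha|-1)$ is its \emph{order}.
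Join two elements of $[m]$ if they are paired by $\pi$ or appear in a common $\alpha$, and call the resulting components \emph{blocks}.
Blocks have even size.

The entry $R(K)_{ab}$ depends only on $K_{aa},K_{ab},K_{bb}$.
Each term is therefore a product over its blocks, including its symmetry factors, and each factor depends only on the entries within its block.
The same holds after any number of layers has been processed.
So $\partial^\alpha$ gives zero unless each of its pairs lies in a block formed by $\pi$ and the higher layers.
In that case $\alpha$ merges at most $|\alpha|$ blocks.
As $\pi$ has $m/2$ blocks, a non-zero term of order $j$ has at least $m/2-j$ blocks.
In the case of equality, the factor of each block $S$ has order $|S|/2-1$.

Define $\kappa_S$ as the sum of the terms on the set $S$ that have one block and order $|S|/2-1$, without the power of $n$.
The operator $\partial_t^G$ annihilates a term unless every cluster lies within a block.
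A surviving term thus has at most $n_e+n_o/2$ blocks, so $j\ge-s_G$.
If $j=-s_G$, its blocks form an admissible partition.
With \eqref{eq:replica}, this proves \eqref{eq:cG}.

\paragraph{The form of $\kappa_S$.}
By the chain rule and Price's identity, $\kappa_S$ is a polynomial in $t$ and in averages at $K^1,\dots,K^d$.
This gives analyticity.
If $|S|=2$, no multi-index occurs, and $\kappa_S=K_{ab}^{d+1}$.

Let $|S|\ge4$.
The first layer enters only through $R(K^1)$ and the cumulants $\chi_\alpha(K^1)$.
Suppose that such an $\alpha$ involves all of $S$, so that $|\alpha|\ge|S|/2$.
The order is $|S|/2-1$, so $\alpha$ is a perfect matching and is the only multi-index in the term.
The term vanishes unless $\alpha=\pi$, and then it equals $\chi_\pi(K^1)\prod_{ab\in\pi}B_{ab}$.
Finally, $\chi_\pi$ is the average of $\prod_{a\in S}\sigma(z_a)$ plus a polynomial in averages over proper subsets.
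Summing over $\pi$ gives \eqref{eq:split}. \qed

\section{Entire activations}\label{app:entire}

We complete the proof of Proposition~\ref{prop:main} for $k\ge4$.

\subsection{Erf and GELU}

Let $g_v$ be the centered Gaussian density of variance $v$.
Both activations have the form $\sigma=\sigma_0*g_v$.
For erf, $\sigma_0=\mathrm{sign}$ and $v=1/2$.
For GELU, $\sigma_0=\mathrm{ReLU}-\delta_0$ and $v=1$, where $\delta_0$ is the Dirac mass.
Put $\Lambda=q+v$, and use the parametrization $\rho=qI+\Lambda r$.
Then $F(r)$ is the integral of $\sigma_0^{\otimes k}$ against the Gaussian density of covariance $\Lambda(I+r)$.
It is therefore holomorphic on the same domain $\Omega$ as before.

We claim that, for large $q$, the functions $A$ and $B$ are analytic along the whole segment from $0$ to $r^\eps$.
The proper principal submatrices of $\rho$ are positive definite there when $q>(k-2)v$.
In particular, $R(\rho)$ is defined entrywise.
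As $q\to\infty$, uniformly on the segment, $R(\rho)$ for erf tends to the kernel $R(I+r)$ of sign, and $R(\rho)/q$ for GELU tends to that of ReLU.
These limits are positive definite.
This holds at $r^\eps$ as well, because on the hyperplane $\sum_i\eps_iz_i=0$ the functions $\mathrm{sign}(z_i)$, or $\mathrm{ReLU}(z_i)$, are singular along distinct subspaces.
Hence $K^l\succ0$ for all $l\ge2$ when $q$ is large, which proves the claim.

The entries of $B$ are also positive at $r^\eps$ for large $q$.
For erf this follows from $\sigma'>0$.
For GELU, each $K^l/q$ with $l\ge2$ has a positive definite limit, and $\sigma'(\sqrt q\,z)$ tends boundedly to $\mathbf 1_{z>0}$ for $z\neq0$.
Each factor of $B_{ij}$ therefore tends to a positive probability.

Fix such a $q$.
If \eqref{eq:pde} holds for $\rho\succ0$, it continues analytically along each segment.
Steps 2--4 then apply, and give \eqref{eq:decay} with $h_\nu=\Lambda^{\nu/2}(\sigma_0*g_\Lambda)^{(\nu)}(0)$.
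For erf and odd $\nu$ we have $|h_\nu|=\sqrt{2/\pi}\,(\nu-2)!!$.
For GELU and even $\nu\ge2$,
\[ |h_\nu|=\Lambda^{\nu/2}\big|g_\Lambda^{(\nu-2)}(0)-g_\Lambda^{(\nu)}(0)\big|\ge(2\pi\Lambda)^{-1/2}(\nu-1)!!\,, \]
because the two derivatives have opposite signs.
In both cases $h_\nu^2/\nu!$ is bounded below by an inverse power of $\nu$ along these indices.
This contradicts \eqref{eq:decay}. \qed

\subsection{Generic multiples of an activation}

The network with activation $c\sigma_*$ equals $c^d$ times the network whose $l$-th activation is $\sigma_*(c^{l-1}z)/c^{l-1}$.
Appendix~\ref{app:exp} applies without change to layer-dependent activations.
Let $w(c,\rho)$ be the derivative in Proposition~\ref{prop:main} for the second network.
For fixed $\rho\succ0$ it is analytic in $c>0$, since all $K^l$ are positive definite.
It is continuous at $c=0$, where the activations of layers $l\ge2$ become $\sigma_*'(0)z$.
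Indeed, their derivatives converge locally uniformly, with uniform polynomial bounds.

At $c=0$, a linear layer preserves the number of times each index occurs in a monomial in \eqref{eq:layer}.
The functions passed down to the first layer are therefore combinations of the monomials $\prod_{ij\in\pi}Q_{ij}$.
It follows that each term of $A$ factors over a non-trivial partition of $S$, and is independent of some entry of $r$.
Here we use $\rho=q(I+r)$ and the coefficients $h_\nu$ of $\sigma_*$, as in Step 4.

Choose a large $\nu$ with $h_\nu\ne0$, and a $\nu$-regular $H$ as in Step 4 whose multiplicities all exceed $\deg p$.
The monomial $r^H$ does not occur in $A$.
Its coefficient in $p(\partial_t)\kappa_S(J,\rho)$ is thus
\[ \sigma_*'(0)^{k(d-1)}\,\frac{h_\nu^k}{H!}\;p(\partial_t)\big[t^H\haf(t_{ij}^d)\big]_{t=J}\ >\ 0\,. \]
So $w(0,\rho)\ne0$ for some $\rho\succ0$, and $w(\cdot,\rho)$ has only countably many positive zeros.
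We take the union of these sets over the countably many choices of $d,k,p,a,b$. \qed

\section{Feynman diagrams for piecewise-linear networks}

Here we prove Theorem~\ref{thm:pl}.
Freezing the pieces gives $y^l=D^lz^l+b^l$, where $z^l$ is the preactivation.
The diagonal \emph{gate} matrix $D^l$ and the vector $b^l$ have bounded entries.
The frozen network is affine in each array.
Split every index sum in $C_G$ according to the array that contains the index.
This colors the edges of $G$ with $0,\dots,d$.
A coloring contributes only if each color class $M_l$ is a matching.
In that case the classes extend to a Feynman diagram, so $C_G=0$ if there is no diagram.

\subsection{Equal inputs}

Let $\sigma$ have slope $1$ on the positive axis and slope $\beta$ on the negative axis, with $\sigma(0)=0$.
Let all inputs equal $x\ne0$.
We first recall why the gates may be treated as independent \cite{HN}.
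For a sign pattern $\omega\in\{\pm\}^{nd}$, let $f_\omega$ be the linear network with the corresponding gates, and let $I_\omega$ be its contracted integrand.

Negating the incoming and outgoing weights of one neuron is an orthogonal map that preserves $f_\omega$, and hence $I_\omega$.
It changes the sign of exactly one preactivation of $f_\omega$.
If some layer has only zero gates then $I_\omega=0$.
Otherwise these preactivations are almost surely non-zero, and the true network has pattern $\omega$ exactly when their signs equal $\omega$.
This event therefore contributes $2^{-nd}\,\E I_\omega$ to $C_G$.

We may thus average over independent uniform signs.
Isserlis' theorem pairs the undifferentiated copies of each array, extending $M_l$ to a perfect matching $\pi_l$.
Each cycle of $\pi_{l-1}\cup\pi_l$ carries one free neuron index, so
\begin{align}
 C_G=|x|^m n^{-dm/2}\sum_{\text{colorings}}\ \sum_{\pi_l\supseteq M_l}\ \prod_{l=1}^d\ \E\prod_{\text{cycles }\gamma\text{ of }\pi_{l-1}\cup\pi_l}\Tr\big[(D^l)^{|\gamma|}\big]. \label{eq:wick}
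\end{align}
The cycles have even length.
Each trace divided by $n$ is bounded, and tends in probability to $(1+\beta^{|\gamma|})/2>0$.
Every Feynman diagram occurs in the sum.
By \eqref{eq:dist}, $n^{\phi_d(G)}C_G$ has a positive limit.

\subsection{Arbitrary inputs}

Now let $\sigma$ be any piecewise-linear function, and let the inputs be arbitrary.
Fix a contributing coloring, and let $w$ be the number of edges with colors in $\{1,\dots,d-1\}$.
Suppose that $l$ is the lowest color at vertex $a$.
Up to terms annihilated by the derivatives, $\sqrt n f(x_a)$ is the chain
\[ V^TD^d\bar W^{d-1}\cdots D^{l+1}\bar W^ly^l(x_a)\,. \]
If $l=0$ the chain ends in $D^1Ux_a$.
If $l=d$, or if $a$ is isolated, it is $V^Ty^d(x_a)$.

A contraction deletes two copies of an array and identifies their neuron indices.
It leaves a factor $1/n$ for $W^l$, a factor $1$ for $V$, and a factor $x_a\cdot x_b$ for $U$.
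Apart from the diagonal gates, each neuron index still has exactly two attachments.
The sum over indices therefore factors into \emph{strands}, each of the form $\Tr X$ or $u^TXu'$.
Here $X$ is a product of gates and of matrices $\bar W^l$ and their transposes, while $u$ and $u'$ are each $V$ or some $y^l(x_a)$.
Call a strand \emph{mixed} if exactly one of its ends is $V$.
There are $m-2|M_d|$ ends equal to $V$, so the number $N_1$ of mixed strands is even.
Let $N_0$ be the number of other strands.

The operator norms $\|\bar W^l\|$ have all moments bounded in $n$.
The same then holds for $\|X\|$ and $|y^l|/\sqrt n$, and it also holds for $|V|/\sqrt n$.
Every strand is thus $\cO(n)$ in every $L^p$, regardless of how the gates depend on the weights.
Neither $X$ nor $y^l$ depends on $V$.
Conditionally on the other arrays, a mixed strand is a centered Gaussian of variance $|Xy^l|^2$, so it is $\cO(\sqrt n)$ in every $L^p$.
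By H\"older's inequality, the coloring contributes $\cO(n^e)$, where
\[ e=N_0+\frac{N_1}{2}-w-\frac m2\,. \]

It remains to show that $e\le-\phi_d(G)$.
Consider the same coloring for the linear network at equal unit inputs.
It has the same strands, with $D^l=I$ and $y^l=\bar W^{l-1}\cdots\bar W^1Ux$.
Each strand traces a walk on the layers $1,\dots,d$.
Wherever the walk reverses, it contains a factor $\bar W^l(\bar W^l)^T$ or $(\bar W^l)^T\bar W^l$.
Pair these two copies in Isserlis' theorem, which replaces the factor by $I$, and repeat until no reversal is left.

A strand that is not mixed becomes $\Tr I$, $V^TV$ or $|Ux|^2$, and yields $n$.
A mixed strand becomes $\sqrt n f(x)$, and two of these paired array by array yield $n$.
We have found a term of \eqref{eq:wick}, with $D^l=I$, whose value is exactly $n^e$.
Hence $-e=\sum_l\dist(\pi_{l-1},\pi_l)$ for some Feynman diagram. \qed

\section{The flip number}

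\subsection{Graphs that attain the cluster bound}

The sides of a polygon with an even number of vertices form two perfect matchings, which coincide for two vertices.

\begin{lemma}\label{lem:polygon}
Consider a polygon with an even number $k$ of vertices, and a set of non-crossing chords joining positions of opposite parity.
Either side matching can be turned into the other by $k/2-1$ flips, during which every chord occurs.
\end{lemma}

\begin{proof}
If every chord is a side, use \eqref{eq:dist}.
Otherwise some chord $ab$ splits the polygon into smaller even polygons of sizes $k'$ and $k''$, with $k'+k''=k+2$.
Both arcs from $a$ to $b$ have an odd number of sides.
Exactly one of them begins and ends with sides of the initial matching.
Apply induction to the polygon on that arc, after which $ab$ belongs to the matching.
The current matching then restricts to a side matching of the other polygon, and we apply induction again.
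The total is $(k'/2-1)+(k''/2-1)=k/2-1$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:tight}).]
Take a sequence of $N$ flips covering $G$, and follow the union of the matchings seen so far.
It starts with $m/2$ components, and each flip lowers this number by at most one.
The final components have even size and are unions of clusters.
Hence $N\ge m/2-n_e-n_o/2=-s_G$.

Suppose that equality holds.
Then every flip merges two components, and the final partition is admissible.
We claim that at each stage every component has an alternating drawing, in which the pairs of the current matching are neighbors on the circle.
This is true at the start.
For a flip from $ab,cd$ to $bc,da$, cut the two circles open into lists $a,\dots,b$ and $c,\dots,d$, and concatenate them.
No crossing is created, and the new pairs are neighbors.
Both lists have even length, so every edge still joins opposite parities.
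This proves the claim, and each block induces an alternating subgraph of $G$.

Conversely, apply Lemma~\ref{lem:polygon} to each block $S$ in turn.
This uses $\sum_S(|S|/2-1)=-s_G$ flips.
\end{proof}

\subsection{Hardness}

\begin{proof}[Proof (Theorem~\ref{thm:hard}).]
Any missing edge can be created by one flip, so $\phi(G)\le|E|$ and the problem is in NP.
We reduce from the following NP-complete problem \cite{BJY}: given a digraph with all in-degrees and out-degrees equal to two, decide whether it has two arc-disjoint Hamiltonian cycles.
We may assume that there are no parallel arcs or loops, since doubled arcs can be contracted and a loop makes the answer trivial.

\emph{A cubic graph.}
Replace each vertex $v$ by two vertices $v^-,v^+$ and a copy of $K_{3,3}$ with one edge $xy$ deleted.
Add the edges $v^-x$ and $yv^+$.
Replace each arc $u\to v$ by the edge $u^+v^-$.
This gives a simple cubic bipartite graph $\Gamma$.
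Its classes $X\ni v^+$ and $Y\ni v^-$ have a common size $k$.

The edges $v^-x$ and $yv^+$ form a cut, so every Hamiltonian cycle of $\Gamma$ uses both.
It therefore projects to a directed Hamiltonian cycle.
Also, $K_{3,3}$ is a union of two Hamiltonian cycles through $xy$.
It follows that the digraph is a yes-instance exactly when $\Gamma$ is a union of two Hamiltonian cycles.

\emph{The contraction graph.}
Let $e_1=v^+y_1$ and $e_2=v^+y_2$ come from the two arcs leaving a fixed vertex.
Subdivide them into the paths
\[ v^+\,u_1\,u_2\,z_1\,u_3\,y_1\qquad\text{and}\qquad y_2\,w_1\,w_2\,z_2\,w_3\,v^+ . \]
Join $z_1$ to all $k$ vertices of $X$, and $z_2$ to all $k$ vertices of $Y$.
The resulting graph $G$ is simple, connected and bipartite, with $2k+8$ vertices and $5k+8$ edges.
The vertices $z_1,z_2$ have degree $k+2$, lie in opposite classes, and are not adjacent.
By \eqref{eq:count}, $\phi(G)\ge2k+2$.
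We show that equality holds exactly when $\Gamma$ is a union of two Hamiltonian cycles.

\emph{From cycles to flips.}
Suppose that $\Gamma=H_1\cup H_2$.
Each cycle contains exactly one of $e_1,e_2$, say $e_i\in H_i$.
Since $\Gamma$ is cubic, $H_1\cap H_2$ is a perfect matching.
Extend it to a perfect matching $\pi$ of $G$ with the pairs $u_1u_2$, $z_1u_3$, $w_1w_2$ and $z_2w_3$.
The subdivided cycle $H_i$ is a polygon on $2k+4$ vertices, and $\pi$ restricts to one of its side matchings.
The added edges at $z_i$ are non-crossing chords joining opposite parities.
By Lemma~\ref{lem:polygon}, $k+1$ flips ending at $\pi$ cover the first polygon and its chords.
Another $k+1$ flips starting at $\pi$ cover the second.

\emph{From flips to cycles.}
Suppose that $2k+2$ flips cover $G$.
Equality in \eqref{eq:count} forces the initial matching to lie in $G$, and every flip to create two edges of $G$ that have not occurred before.
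So every flip is a 4-cycle of $G$.
A vertex of degree $\Delta$ meets each neighbor once, and takes part in exactly $\Delta-1$ flips.
No 4-cycle contains both $z_1$ and $z_2$, and each of them takes part in $k+1$ flips.
Hence every flip contains exactly one of them.

A vertex of degree two takes part in a single flip, so none of its edges is both created and destroyed.
The first and last partners of $z_2$ are therefore $w_2$ and $w_3$.
Likewise, those of $z_1$ are $u_2$ and $u_3$.
A vertex $y\in Y$ has degree four, and so takes part in three flips.
Exactly two of these contain $z_2$, namely the ones that create and destroy $z_2y$.
The third contains $z_1$.
The single flip of $u_1$ also contains $z_1$, because $u_1$ and $z_2$ are non-adjacent and in opposite classes.

Let $a_0,\dots,a_{k+1}$ be the successive partners of $z_1$.
Let $b_j$ be the fourth vertex of the flip that replaces $a_{j-1}$ by $a_j$.
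We have just shown that $b_1,\dots,b_{k+1}$ lists $Y\cup\{u_1\}$ without repetition.
Thus
\[ z_1\,a_0\,b_1\,a_1\cdots b_{k+1}\,a_{k+1}\,z_1 \]
is a cycle through all of $X\cup Y$.
It avoids $z_2$, and $\{a_0,a_{k+1}\}=\{u_2,u_3\}$, so it uses none of the added edges.
It is therefore the subdivision of a Hamiltonian cycle $H_1$ of $\Gamma$.
In the same way $z_2$ gives a Hamiltonian cycle $H_2$.
Every edge of $G$ belongs to some flip, because all degrees are at least two.
Hence $\Gamma=H_1\cup H_2$.
\end{proof}

\end{document}
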